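\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[toc,page]{appendix}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\relu}[1]{\big[#1\big]_+}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sub}[1]{#1\langle\Phi\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
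\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{frontmatter}
\title{Complexity of Training Over-parameterized ReLU Neural Networks of Arbitrary Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Boob, Dey and Lan proved that training a ReLU network with three nodes is NP-hard. We show that the problem stays hard when the trainer may use a far larger network and only has to do slightly better than a constant. Suppose that $N$ points in dimension $d$ are fitted exactly by the three-node network. Under randomized reductions, it is NP-hard to beat the constant predictor noticeably with a network of any fixed polynomial size and any depth whose first layer has at most $d^{1/2-\eps}$ nodes. This remains true if the later layers are replaced by an arithmetic circuit. The same task is NP-hard for arbitrary ReLU networks with $N^{1/3-\eps}$ nodes. If the data is fitted by $k$ nodes followed by one output node, the two bounds become $d^{1-1/k-\eps}$ and $N^{(k-1)/(2k-1)-\eps}$. As $k$ grows, the second exponent tends to the optimal value $1/2$, since $O(\sqrt N)$ nodes can memorize any data.
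\end{abstract}

\begin{keyword}
NP-hardness \sep Neural Network \sep ReLU Activation Function \sep Over-parameterization
\end{keyword}
\end{frontmatter}

\section{Introduction}

A ReLU neural network is a directed acyclic graph in which each node applies the function $[t]_+:=\max(t,0)$ to an affine function of its predecessors. Given data $(x^i,y^i)\in\R^d\times\{0,1\}$, $i=1,\dots,N$, the training problem asks for weights such that the function $f$ computed by the network has small \emph{loss}
\begin{equation}\label{eq:loss}
\frac1N\sum_{i=1}^N\big(f(x^i)-y^i\big)^2 .
\end{equation}
The constant function $1/2$ has loss $1/4$ on all such data.

Boob, Dey and Lan \cite{BDL} considered the network with two nodes in the first layer and one node in the second. They proved that deciding whether it can reach loss zero is NP-hard, and observed that training is easy with $N$ nodes in the first layer. Their hardness theorem ties the trainer to one architecture and to an exact fit. A trainer who fails with a small network can add nodes and layers, and can accept some error. This paper studies how much of this freedom can be granted while the problem stays hard. We begin with what is known.

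\paragraph{Networks with threshold activation function}
Blum and Rivest \cite{BR} proved that training the three-node threshold network is NP-complete. The problem is closely related to separation by two hyperplanes, studied by Megiddo \cite{Meg}. Khot and Saket \cite{KS} showed that, unless $\mathrm{NP}=\mathrm{RP}$, an intersection of two halfspaces cannot be learned even weakly by any Boolean function of a constant number of halfspaces. The thresholded output of a ReLU network with $u$ nodes is a function of fewer than $2^{u+1}$ halfspaces. Their theorem therefore applies to trainers that output ReLU networks of any \emph{constant} size. It is the closest earlier result to ours.

\paragraph{Networks with ReLU activation function}
Goel, Klivans, Manurangsi and Reichman \cite{GKMR} proved that exact fitting by a sum of $k$ ReLUs is NP-hard for every constant $k\ge2$. When the width is part of the input, training is NP-hard already for $d=2$ \cite{FH}, and it is $\exists\R$-complete with two outputs \cite{BHJMW}. When both the architecture and the dimension are fixed, a single-output network can be trained in polynomial time \cite{Myr}. In these results the network to be trained has the same size as the network whose existence is in question. At the other extreme, Yun, Sra and Jadbabaie \cite{YSJ} showed that $O(\sqrt N)$ nodes in two hidden layers fit any $N$ distinct points.

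\paragraph{Related literature}
Under cryptographic assumptions there are lower bounds that hold for every kind of output hypothesis \cite{DV,Tie}. They require the number of nodes of the target to grow with the exponent of the running time that is to be excluded, so they do not cover a three-node target. There are also known obstacles to basing such unrestricted lower bounds on NP-hardness \cite{ABX}. On the algorithmic side, an intersection of two halfspaces can be learned in time $2^{\tilde O(\sqrt d)}$ \cite{APS}.

\paragraph{Main Contributions}
All our reductions are randomized. In each of them the data is either fitted exactly by a network of constant size, or no permitted network has loss noticeably below $1/4$.
\begin{itemize}
\item Any depth and any polynomial size: For data fitted by the three-node network of \cite{BDL}, training is NP-hard for networks of any fixed polynomial size and unrestricted depth, as long as at most $d^{1/2-\eps}$ nodes read the input (Theorem~\ref{thm:dim}). The target stays the same for every polynomial. The proof does not use piecewise linearity, and it also covers networks that multiply and divide.
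\item Arbitrary architectures: For the same target, training is NP-hard for all ReLU networks with $N^{1/3-\eps}$ nodes. With a target of $k+1$ nodes the exponent is $(k-1)/(2k-1)-\eps$ (Theorem~\ref{thm:size}). Hence the least number of nodes that fits a data set is hard to approximate within $N^{1/2-\eps}$, and this exponent is optimal (Corollary~\ref{cor:main}).
\end{itemize}

\section{Notation and Definitions}

We write $[n]:=\{1,\dots,n\}$. The input dimension is $d$ and the number of data points is $N$. As in \cite{BDL}, a \emph{$k$-ReLU NN} is a function
\begin{equation}\label{eq:target}
F(x)=\Big[w_0+\sum_{j=1}^k w_j\relu{a_j(x)}\Big]_+ ,
\end{equation}
where $a_1,\dots,a_k$ are affine. The three-node network is the case $k=2$.

\begin{definition}[ReLU network]
A \emph{ReLU network of size $u$} is a sequence of $u$ nodes. Each node applies $[\cdot]_+$ to an affine function of the input and of the earlier nodes. The output is an affine function of the nodes. The \emph{input width} is the number of nodes that have a nonzero weight on some input coordinate.
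\end{definition}

The weights are arbitrary real numbers, and the depth and the connections are unrestricted. In a layered network the input width is at most the width of the first hidden layer. A $k$-ReLU NN has size $k+1$.

We say that $f:\R^d\to\R$ has \emph{rank at most $s$} if $f(x)=g(Ax)$ for some $A\in\R^{s\times d}$ and some function $g$. A network of input width $s$ has rank at most $s$. Apart from this, we use only the following two properties of networks.

\begin{definition}[Tame family]\label{def:tame}
A family $\cH$ of functions $\R^d\to\R$ is \emph{$(P,U)$-tame} if the sets $\{x:f(x)>\theta\}$, for $f\in\cH$ and $\theta\in\R$, satisfy:
\begin{enumerate}
\item[(i)] each of them meets each line in a union of at most $2^U$ intervals;
\item[(ii)] on any $t\ge1$ points they induce at most $(2^Ut)^P$ different subsets.
\end{enumerate}
\end{definition}

An \emph{arithmetic circuit} has gates $+,-,\times,\div,\sgn$ and real constants, and never divides by zero. Such a circuit can extract bits and perform Boolean computations on them. It can therefore evaluate the usual activation functions to finite precision.

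\begin{lemma}\label{lem:tame}
The ReLU networks of size at most $u$ and input width at most $s$ form a $\big(sd+(u+1)(s+u+1),\,2u+7\big)$-tame family. The arithmetic circuits with at most $u$ gates form a $\big(u+1,\,O(u+\log d)\big)$-tame family.
\end{lemma}

This follows from the method of Goldberg and Jerrum \cite{GJ}; see Appendix~\ref{apx:tame}. The method rests on Warren's theorem \cite{War}, in the following form \cite{GJ}: $t\ge P$ real polynomials of degree at most $D$ in $P$ variables attain at most $(8\mathrm{e}Dt/P)^P$ sign vectors in $\{-,0,+\}^t$. Hence, for all $t,D\ge1$, the number of sign vectors is at most
\begin{equation}\label{eq:warren}
(22Dt)^P .
\end{equation}

We say that two cases (Yes) and (No) are \emph{hard to distinguish} if a randomized polynomial-time algorithm maps yes-instances of Subset Sum to case (Yes) and no-instances to case (No), each with probability at least $2/3$. A polynomial-time algorithm that tells the cases apart would then give $\mathrm{NP}\subseteq\mathrm{BPP}$.

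\section{Main Results}

In the following statements the inputs $x^i$ are distinct integer vectors, and half of the labels are $1$.

\begin{theorem}\label{thm:dim}
Fix $k\ge2$, $c\ge1$ and $\eps>0$. There is $\gamma>0$ such that the following cases are hard to distinguish.
\begin{enumerate}
\item[(Yes)] Some $k$-ReLU NN has loss $0$.
\item[(No)] Every ReLU network of size at most $d^c$ and input width at most $d^{1-1/k-\eps}$ has loss at least $1/4-d^{-\gamma}$.
\end{enumerate}
The same holds if the networks in (No) are replaced by any prescribed $(d^c,d^c)$-tame families $\cH_d$ of functions of rank at most $d^{1-1/k-\eps}$.
\end{theorem}

For $k=2$, case (Yes) is the one in \cite[Theorem~3.1]{BDL}. There, case (No) says only that no $2$-ReLU NN has loss exactly $0$. The next theorem measures the network against the number of data points.

\begin{theorem}\label{thm:size}
Fix $k\ge2$ and $\eps>0$. There is $\gamma>0$ such that the following cases are hard to distinguish.
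\begin{enumerate}
\item[(Yes)] Some $k$-ReLU NN has loss $0$.
\item[(No)] Every ReLU network of size at most $N^{1/2-\eps}$ and input width at most $N^{\frac{k-1}{2k-1}-\eps}$ has loss at least $1/4-N^{-\gamma}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Fix $\eps>0$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then no polynomial-time algorithm can
\begin{enumerate}
\item[(a)] find, for all data fitted exactly by a $2$-ReLU NN, a ReLU network of size $O(N^{1/3-\eps})$ and loss at most $1/4-\eps$; or
\item[(b)] approximate the least size of a ReLU network with loss $0$ within a factor $O(N^{1/2-\eps})$.
\end{enumerate}
\end{corollary}

\begin{remark}[Optimality]
By \cite[Theorem~3.1]{YSJ}, two hidden ReLU layers of widths $d_1,d_2$ fit any $N$ distinct points with labels in $[-1,1]$, provided that $4\lfloor d_1/4\rfloor\lfloor d_2/4\rfloor\ge N$. We may put in front of them one node that is injective on the data. So size $4\sqrt N+9$ and input width $1$ always suffice. The exponent $1/2$ is thus optimal in Corollary~\ref{cor:main}(b), and in the size bound of Theorem~\ref{thm:size} for every $k\ge2$.
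\end{remark}

The high-level idea is as follows. We start from a linear system that either has a very sparse $0/1$ solution $z$, or has only dense real solutions. The data consists of pairs of points with opposite labels, hidden under large noise. The noise has two parts: a combination of the equations, which $z$ annihilates, and noise on a small random set of coordinates, which $z$ usually misses. Each of the $k$ first-layer nodes of the target gets an independent chance to miss it. If all solutions are dense, then no matrix with few rows can filter out many of these noise patterns. The label is then lost in the first layer, and later layers cannot recover it. We use only about $d$ patterns and draw many points from each. For this reason a fixed $k$ suffices, however large the network and the data set are.

Several ingredients are borrowed. Hiding a bit under a random codeword and sparse noise is the idea of Alekhnovich's cryptosystem \cite{Ale}. Replacing an equation by a close pair of oppositely labeled points is a standard device; see \cite{ABSS}. Symmetrization with a large second sample appears in \cite{KPW}. The sources for the hardness of the linear system are given below and in Appendix~\ref{apx:sparse}.

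\section{Training Over-parameterized Networks is NP-hard}

We first define the problem from which we reduce.

\begin{definition}[$\delta$-Sparse Solution Problem]
The input is an integer matrix $C$ with columns indexed by $0,1,\dots,m$. A \emph{solution} is a vector $z\in\R^{m+1}$ with $z_0=1$ and $Cz=0$. Its \emph{weight} is the number of $i\in[m]$ with $z_i\ne0$. In case (Yes) there is a $0/1$ solution of weight at most $m^\delta$. In case (No) every solution has weight greater than $m^{1-\delta}$.
\end{definition}

\begin{proposition}\label{prop:sparse}
For every rational $\delta\in(0,1/10)$, the two cases of the $\delta$-Sparse Solution Problem are hard to distinguish. The reduction errs with probability $o(1)$, and $m$ tends to infinity with the length of the Subset Sum instance.
\end{proposition}

For binary codes, a polynomial gap was obtained in \cite{OAI} and a nearly linear gap in \cite{Song}. Those reductions use equations over finite fields, while the weights of a network are real. We therefore prove Proposition~\ref{prop:sparse} in full in Appendix~\ref{apx:sparse}. It serves here as a tool, and we claim no priority for it.

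We assume that $m$ is large and, after deleting dependent rows, that $C$ has at most $m+1$ rows. Let $\Gamma\ge1$ bound the absolute values of its entries, and put $\Delta:=(m+2)!\,\Gamma^{m+1}$. Case (No) extends to approximate solutions.

\begin{lemma}\label{lem:robust}
In case (No), let $z\in\R^{m+1}$ satisfy $z_0\ge1$ and $\|Cz\|_\infty<1/\Delta$. Then $|z_i|\ge1/\Delta$ for more than $m^{1-\delta}$ indices $i\in[m]$.
\end{lemma}

The proof is in Appendix~\ref{apx:robust}.

\subsection{Reduction}

Fix $k\ge2$ and a rational $\delta\in(0,1/10)$. Let $P$ and $U$ be positive integers bounded by a polynomial in $m$. Set $d:=k(m+1)$. The coordinates of $\R^d$ are indexed by $(j,i)$ with $j\in[k]$ and $0\le i\le m$, and $x^{(j)}\in\R^{m+1}$ denotes the $j$-th block of $x$. Let $e\in\R^d$ have ones in the coordinates $(j,0)$ and zeros elsewhere. Define
\[
s:=\lfloor m^{1-1/k-4\delta}\rfloor,\quad B:=\lceil m^{1+\delta}\rceil,\quad q:=\lceil m^\delta(P+B)/B\rceil,\quad N:=2Bq,\quad R:=2^UN^2 .
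\]
Let $p$ be the largest power of two that is at most $m^{-1/k-2\delta}$. Let $H$ be the smallest power of two that is at least $2^{U+2}R(k\Delta+2d)$. Note that
\begin{equation}\label{eq:N}
2m^\delta(P+B)\le N\le4m^\delta(P+B).
\end{equation}
The data is generated in two steps, with all choices independent.
\begin{enumerate}
\item For each $b\in[B]$, form $S_b\subseteq[k]\times[m]$ by including each element with probability $p$. The \emph{pattern} $G_b\subseteq\Z^d$ consists of the unit vectors indexed by $S_b$, together with each row of $C$ placed in each of the $k$ blocks (with zeros in the other blocks). Thus $|G_b|\le2d$.
\item For each $b\in[B]$, repeat the following $q$ times. Draw $\xi_v$ uniformly from $\{0,\dots,H-1\}$ for each $v\in G_b$, and put $x:=\sum_{v\in G_b}\xi_vv$. Add the \emph{pair} of data points $(x,0)$ and $(x+e,1)$.
\end{enumerate}
Since $\log H$ is polynomially bounded, this takes polynomial time. With probability $1-o(1)$ all $S_b$ are nonempty. In that case two points from different pairs coincide with probability at most $1/H$. As $N^2/H\le1/d$, the $N$ inputs are distinct with probability $1-o(1)$.

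We start with the forward direction.

\begin{lemma}\label{lem:forward}
In case (Yes), with probability $1-o(1)$, some $k$-ReLU NN has loss $0$.
\end{lemma}

\begin{proof}
Let $z$ be a $0/1$ solution of weight at most $m^\delta$, and let
\[
F(x):=\Big[1-\sum_{j=1}^k\relu{1-\ip{z}{x^{(j)}}}\Big]_+ .
\]
Say that $S_b$ \emph{hits} block $j$ if it contains some $(j,i)$ with $z_i=1$. The probability that some $S_b$ hits all $k$ blocks is at most
\[
B(pm^\delta)^k\le2m^{1+\delta}m^{-1-k\delta}=o(1).
\]
Suppose that this does not happen, and let $x$ be drawn from pattern $b$. Since $Cz=0$, $z\ge0$ and $\xi\ge0$, we have $\ip{z}{x^{(j)}}\ge0$ for every $j$. Equality holds for a block that is not hit, so $F(x)=0$. Adding $e$ raises every $\ip{z}{x^{(j)}}$ by $1$, so $F(x+e)=1$.
\end{proof}

For the reverse direction we use the following notion.

\begin{definition}[Masking]
A pattern $G_b$ is \emph{masked} for $A\in\R^{s\times d}$ if there are real numbers $\beta_v$ such that
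\[
Ae=\sum_{v\in G_b}\beta_vAv\qquad\text{and}\qquad\sum_{v\in G_b}|\beta_v|\le k\Delta .
\]
\end{definition}

After $A$ is applied, a change of label in a masked pattern looks like a change of the noise that is tiny compared with $H$.

\subsubsection{Narrow First Layers and Masking}

The next lemma holds for all real matrices at once, including those chosen after the patterns are known.

\begin{lemma}\label{lem:mask}
In case (No), with probability $1-o(1)$, every $A\in\R^{s\times d}$ has fewer than $m$ patterns that are not masked.
\end{lemma}

\begin{proof}
Suppose that $G_b$ is not masked for $A$. Then $Ae$ lies outside the compact convex set $\{\sum_v\beta_vAv:\sum_v|\beta_v|\le k\Delta\}$. By separation, there is $\lambda_b\in\R^s$ such that $\varphi:=A^T\lambda_b$ satisfies
\[
\ip{\varphi}{e}>k\Delta\max_{v\in G_b}|\ip{\varphi}{v}| .
\]
Scale $\lambda_b$ so that $\ip{\varphi}{e}=k$. Then $|\ip{\varphi}{v}|<1/\Delta$ for all $v\in G_b$, and some block has $\varphi^{(j)}_0\ge1$. Put
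\[
L(A,\lambda_b):=\big\{(j,i)\in[k]\times[m]:\ |(A^T\lambda_b)_{(j,i)}|\ge1/\Delta\big\}.
\]
This set is disjoint from $S_b$. By Lemma~\ref{lem:robust}, applied to that block, it has more than $m^{1-\delta}$ elements.

Now fix a set of $m$ indices $b$, and let $A$ and the $\lambda_b$ range over all real values. The $m$ sets $L(A,\lambda_b)$ are determined by the signs of the $km^2$ polynomials $\Delta^2(A^T\lambda_b)_{(j,i)}^2-1$. These have degree $4$ in $s(d+m)$ variables, and they do not depend on the sets $S_b$. By \eqref{eq:warren}, at most $(88km^2)^{s(d+m)}$ tuples of sets arise. Consider one tuple in which all sets have more than $m^{1-\delta}$ elements. The probability that each set is disjoint from its $S_b$ is at most
\[
\exp(-pm^{2-\delta})\le\exp(-sm^{1+\delta}/2).
\]
There are at most $B^m$ sets of indices. So the failure probability is at most $\exp\big(O(sm\log m)-sm^{1+\delta}/2\big)=o(1)$.
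\end{proof}

\subsubsection{From Masked Patterns to Complete Data}

Let $\cH$ be a $(P,U)$-tame family of functions of rank at most $s$. For each $f\in\cH$, fix a matrix $A_f\in\R^{s\times d}$ through which $f$ factors. We say that $(f,\theta)$ \emph{cuts} the pair $x,x+e$ if $f(x)\le\theta<f(x+e)$.

\begin{lemma}\label{lem:one}
Fix $f\in\cH$, $\theta\in\R$ and a pattern that is masked for $A_f$. A random pair from this pattern is cut by $(f,\theta)$ with probability at most $1/(2R)$.
\end{lemma}

\begin{proof}
For real $\xi$ write $x(\xi):=\sum_v\xi_vv$. Masking gives $f(x(\xi)+e)=f(x(\xi+\beta))$. Move from $\xi$ to $\xi+\beta$ one coordinate at a time. If the pair is cut, then the truth value of $f>\theta$ changes in one of these moves.

Consider the move in coordinate $v$, and condition on all other coordinates of $\xi$. By Definition~\ref{def:tame}(i), the set of real values of this coordinate for which $f>\theta$ has at most $2^{U+1}$ boundary points. The truth value can change only if one of them lies in the closed interval between $\xi_v$ and $\xi_v+\beta_v$. This has probability at most $2^{U+1}(|\beta_v|+1)/H$. The sum over $v$ is at most $2^{U+1}(k\Delta+2d)/H\le1/(2R)$.
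\end{proof}

\begin{lemma}\label{lem:all}
Fix the patterns and put $J:=4(P+B)$. With probability at least $1-2R^{-B}$, every $(f,\theta)\in\cH\times\R$ cuts fewer than $J$ of the data pairs whose patterns are masked for $A_f$.
\end{lemma}

\begin{proof}
We generate each of the $N/2$ pairs by drawing $R$ independent \emph{candidates} from its pattern and selecting one of them uniformly. This does not change the distribution of the data. Let $Y(f,\theta)$ be the set of candidates that are cut by $(f,\theta)$ and whose patterns are masked for $A_f$. Let $\mathcal E$ be the event that some $Y(f,\theta)$ contains $J$ selected candidates. Let $\mathcal E'$ be the event that this happens for some $(f,\theta)$ with $|Y(f,\theta)|\le N$.

Condition on the selections and on the selected pairs. If $\mathcal E$ holds, fix a witness $(f,\theta)$. By Lemma~\ref{lem:one}, the expected number of unselected candidates in $Y(f,\theta)$ is at most $N/4$. With probability at least $1/2$ this number is at most $N/2$, and then $|Y(f,\theta)|\le N$. Hence $\Pr[\mathcal E]\le2\Pr[\mathcal E']$.

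Now condition on all the candidates instead. They consist of $NR$ points. The set $Y(f,\theta)$ is determined by which patterns are masked and by which of these points satisfy $f>\theta$. By Definition~\ref{def:tame}(ii), it takes at most $2^B(2^UNR)^P\le R^{B+2P}$ values. A fixed set of at most $N$ candidates contains $J$ selected ones with probability at most $(N/R)^J\le R^{-J/2}$. Therefore $\Pr[\mathcal E']\le R^{B+2P-J/2}=R^{-B}$.
\end{proof}

\begin{lemma}\label{lem:reverse}
In case (No), with probability $1-o(1)$, every $f\in\cH$ has loss at least $1/4-3m^{-\delta}$.
\end{lemma}

\begin{proof}
Assume the conclusions of Lemmas~\ref{lem:mask} and~\ref{lem:all}. Then every $(f,\theta)$ cuts at most $J+mq$ data pairs. By \eqref{eq:N} we have $J\le2Nm^{-\delta}$, and $mq=mN/(2B)\le Nm^{-\delta}$.

Let $\bar f$ be $f$ truncated to $[0,1]$, which does not increase the loss. For each pair,
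\[
\bar f(x)^2+\big(1-\bar f(x+e)\big)^2\ge\tfrac12\big(1-\bar f(x+e)+\bar f(x)\big)^2\ge\tfrac12-\relu{\bar f(x+e)-\bar f(x)} .
\]
The last bracket is the measure of the set of $\theta\in(0,1)$ for which $(f,\theta)$ cuts the pair. Its sum over all pairs is therefore at most $3Nm^{-\delta}$. We sum over the $N/2$ pairs and divide by $N$.
\end{proof}

We can now prove the main results.

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
By Lemma~\ref{lem:tame}, the statement for networks follows from the statement for tame families with a larger $c$. Choose a rational $\delta<\min(\eps/4,1/10)$ and take $P=U=\lceil d^c\rceil$. For large $m$ we have $d^{1-1/k-\eps}\le s$ and $3m^{-\delta}\le d^{-\delta/2}$. Proposition~\ref{prop:sparse} and Lemmas~\ref{lem:forward} and~\ref{lem:reverse} give the theorem with $\gamma=\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Let $\cH$ consist of the networks of size at most $u:=\lfloor\sqrt{sm}\rfloor$ and input width at most $s$. Take $P$ and $U$ from Lemma~\ref{lem:tame}. Then $P=\Theta(sm)$, and $B=O(sm)$ because $\delta<1/10$. By \eqref{eq:N},
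\[
N=\Theta\big(m^{2-1/k-3\delta}\big),\qquad u=\Theta\big(m^{(2-1/k-4\delta)/2}\big),\qquad s=\Theta\big(m^{1-1/k-4\delta}\big).
\]
For small $\delta$ and large $m$, this gives $u\ge N^{1/2-\eps}$, $s\ge N^{(k-1)/(2k-1)-\eps}$ and $3m^{-\delta}\le N^{-\delta/2}$. We conclude as before.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The input width of a network is at most its size. For (a), apply Theorem~\ref{thm:size} with $k=2$ and $\eps/2$. Running the algorithm, and checking the size and loss of its output, would distinguish the two cases. For (b), choose $k$ with $1/(4k-2)<\eps/3$ and apply the theorem with $\eps/3$. The least size is at most $k+1$ in case (Yes), and it exceeds $N^{1/2-2\eps/3}$ in case (No).
\end{proof}

\section{Discussion}

We showed that the hardness of the three-node ReLU network survives polynomial over-parameterization at every depth, and survives replacing an exact fit by an almost trivial one. Three limitations remain.

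First, our reduction is randomized, whereas that of \cite{BDL} is deterministic. Its coordinates have polynomially many bits, and this number exceeds the size of the networks that are excluded. Second, for the three-node target and completely unrestricted architectures, we leave a gap between $N^{1/3-\eps}$ and $O(\sqrt N)$ nodes. The exponents meet only as $k$ grows. Third, some bound on the rank is needed for our instances when multiplication is allowed. In case (Yes), the polynomial $\prod_j\ip{z}{x^{(j)}}$ is $0$ on the points with label $0$ and at least $1$ on the others, and linear programming finds a polynomial of degree $k$ with this property. It would be interesting to know whether other instances give hardness for $k=2$ up to input width $d^{1-\eps}$.

\begin{appendices}
\section{Proofs of Auxiliary Results}

\subsection{Proof of Lemma~\ref{lem:tame}}\label{apx:tame}

Consider a network with $u$ nodes. The points of a line on which a given set of nodes is active form an interval, and $f$ is affine on this interval. This gives (i). For (ii), write $f(x)=g(Ax)$, where $g$ is a network with $s$ inputs, $u$ nodes and all possible connections. Absorb $\theta$ into the output bias. There are at most $P=sd+(u+1)(s+u+1)$ parameters. Fix $x$. Once we specify which earlier nodes are active, the argument of a node is a polynomial of degree at most $u+2$ in the parameters, and so is the output. Hence the signs of fewer than $2^{u+1}$ such polynomials determine whether $f(x)>\theta$. By \eqref{eq:warren}, at most $(22(u+2)2^{u+1}t)^P\le(2^{2u+7}t)^P$ subsets of $t$ points arise.

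For circuits there are $(u+d)^{O(u)}$ wirings. Fix one, and fix the outputs of the $\sgn$ gates in one of at most $3^u$ ways. Each gate then computes a quotient of polynomials of degree at most $2^u$ in $x$ and in at most $u$ constants. The sign of a quotient is the sign of the product of its numerator and denominator. So, for each wiring, the signs of $2^{O(u)}$ polynomials of degree $2^{O(u)}$ in $x$, the constants and $\theta$ determine whether $f(x)>\theta$. Counting their roots on a line gives (i), and \eqref{eq:warren} gives (ii). \qed

\subsection{Proof of Lemma~\ref{lem:robust}}\label{apx:robust}

Let $L$ be the set of these indices, and suppose $|L|\le m^{1-\delta}$. In case (No), every vector in $\ker C$ that vanishes on $[m]\setminus L$ also vanishes in coordinate $0$. So the $0$-th unit vector lies in the span of the rows of $C$ and the unit vectors indexed by $[m]\setminus L$. By Cramer's rule, it is a combination of at most $m+1$ of these integer vectors, with coefficients of absolute value at most $(m+1)!\,\Gamma^{m+1}$. The inner product of each of them with $z$ has absolute value below $1/\Delta$. Hence $z_0<1$, a contradiction. \qed

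\subsection{Proof of Proposition~\ref{prop:sparse}}\label{apx:sparse}

Let the Subset Sum instance ask for $w\in\{0,1\}^n$ with $\sum_ia_iw_i=a_0$. By adding zero items, we may assume that $n$ is large and that the instance has length polynomial in $n$.

We work with signed local distributions, in the spirit of \cite{SA,DKRS}. A \emph{system} consists of variables with finite domains and a list of \emph{constraints}, which are rational-valued functions of the variables. It is \emph{solvable} if some assignment makes all constraints zero. For a set $\cU$ of variables, let $\cF_r(\cU)$ be the real span of the functions that depend on at most $r$ variables, all from $\cU$. We write $\cF_r$ when $\cU$ contains all variables. Each constraint is given as an element of some $\cF_r$, where $r$ is a constant called its \emph{degree}. All our systems have size polynomial in $n$.

A \emph{pseudo-solution of level $\rho$} is a linear map $\ell:\cF_\rho\to\R$ such that $\ell(fg)=0$ for every constraint $f$ of degree $r\le\rho$ and every $g\in\cF_{\rho-r}$. It is \emph{proper} if $\ell(1)\ne0$. Pseudo-solutions restrict to lower levels and to subsystems. For a set $I$ of variables and an assignment $\sigma$ to $I$, let $\chi_{I,\sigma}$ be the indicator of $\sigma$. Define
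\begin{align*}
\supp_\ell(I)&:=\{\sigma:\ell(\chi_{I,\sigma})\ne0\},\\
\rk_r(\ell,\cU)&:=\text{the rank of the form }(f,g)\mapsto\ell(fg)\text{ on }\cF_r(\cU).
\end{align*}
If $\sigma\in\supp_\ell(I)$, then $g\mapsto\ell(\chi_{I,\sigma}g)$ is a proper pseudo-solution of level $\rho-|I|$. We call this \emph{conditioning}.

We need two lemmas. The first is the standard unique-neighbor property of random bipartite graphs, as used for expander codes \cite{SS}. A map $h$ \emph{isolates} $\sigma$ in a set $S$ if $h(\sigma')\ne h(\sigma)$ for all $\sigma'\in S\setminus\{\sigma\}$.

\begin{lemma}\label{lem:hash}
Let $\eta\in(0,1)$ and suppose $(M/T)^{\eta D/2}\ge|\Omega|M$. With probability at least $1-2^{D+1}/M$, independent uniformly random maps $h_1,\dots,h_D:\Omega\to[M]$ have the following property. For every $S\subseteq\Omega$ with $|S|\le T$, there are at least $(1-\eta)D|S|$ pairs $(\sigma,i)\in S\times[D]$ such that $h_i$ isolates $\sigma$ in $S$.
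\end{lemma}

\begin{proof}
Fix $S$ and reveal the $D|S|$ values one at a time. Each repeats an earlier value of the same map with conditional probability at most $T/M$. The number of pairs that are not isolated is at most twice the number of repeats. So $S$ fails with probability at most $2^{D|S|}(T/M)^{\eta D|S|/2}\le(2^D/(|\Omega|M))^{|S|}$. The sum over nonempty $S$ is at most $\sum_{j\ge1}(2^D/M)^j$, which gives the claim.
\end{proof}

\begin{lemma}\label{lem:spread}
For every fixed $\gamma\in(0,1)$ there is a constant $\rho$ for which the following can be constructed in randomized polynomial time: a system $\cS$, a list $\cV$ of sets of at most $\rho$ variables, and polynomially bounded integers $K_V\ge n$ for $V\in\cV$, with $\sum_{V\in\cV}K_V^{-\gamma}\le1$. For a yes-instance, $\cS$ is solvable. For a no-instance, with probability $1-o(1)$, every proper pseudo-solution $\ell$ of level $\rho$ has $|\supp_\ell(V)|\ge K_V$ for some $V\in\cV$.
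\end{lemma}

We prove Lemma~\ref{lem:spread} in Appendix~\ref{apx:spread}. Here we deduce the proposition by applying it repeatedly, remembering the earlier outcomes only through a hash value.

Take $\gamma:=\delta/6$. Identify a pseudo-solution of $\cS$ of level $\rho$ with the vector of all numbers $\ell(\chi_{I,\sigma})$, $|I|\le\rho$, including $\ell(1)$. These vectors form a subspace $\mathcal L\subseteq\R^{m_0}$, where $m_0$ is polynomial in $n$. Equations for $\mathcal L$ can be written down in polynomial time. Indeed, the linear relations among the $\chi_{I,\sigma}$ are generated by the identities that sum out one variable: these reduce every indicator to indicators that avoid a fixed value of each variable, and the latter are linearly independent.

Let $T$ be a fixed power of $n$ so large that $m_0$ and all $K_V$ are at most $T^\gamma$. Put $M:=\lceil T^{1+\gamma}\rceil$. Take maps $h_1,\dots,h_D$ from Lemma~\ref{lem:hash}, with $\Omega=[M]\times[m_0]$, $\eta=1/2$ and $D=\lceil20/\gamma\rceil$. Its hypothesis holds because $T^5\ge M^2m_0$. We regard the assignments to each $V$ as elements of $[m_0]$.

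Build a tree whose vertices are sequences $\pi=((V_1,i_1),\dots,(V_j,i_j))$ of elements of $\cV\times[D]$, and put $K(\pi):=K_{V_1}\cdots K_{V_j}$. The root is the empty sequence. If $K(\pi)\le T^2$, then $\pi$ has all the children $\pi(V,i)$. Otherwise it is a leaf. Every vertex has $K(\pi)\le T^3$, so the depth is bounded by a constant. The number of vertices at depth $j$ is at most
\[
\sum_{\pi}\big(T^3/K(\pi)\big)^\gamma\le T^{3\gamma}D^j\Big(\sum_VK_V^{-\gamma}\Big)^j\le D^jT^{3\gamma}.
\]
The tree thus has $O(T^{3\gamma})$ vertices.

The linear system has an unknown vector $\ell_{\pi,\tau}\in\mathcal L$ for every vertex $\pi$ and every $\tau\in[M]$. At the root we require $\ell_{\emptyset,1}(1)=1$, and $\ell_{\emptyset,\tau}(1)=0$ for $\tau\ne1$. For every child $\pi(V,i)$ and every $\tau'\in[M]$ we require
\begin{equation}\label{eq:flow}
\ell_{\pi(V,i),\tau'}(1)=\sum_{(\tau,\sigma):\,h_i(\tau,\sigma)=\tau'}\ell_{\pi,\tau}(\chi_{V,\sigma}).
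\end{equation}
Writing the constant $1$ as $z_0$ and clearing denominators gives the matrix $C$. The number $m$ of scalar unknowns satisfies $T\le m\le T^{1+6\gamma}$.

Suppose that $\cS$ has a solution $\omega$. Put $\tau_\emptyset:=1$ and $\tau_{\pi(V,i)}:=h_i(\tau_\pi,\omega|_V)$. Let $\ell_{\pi,\tau}$ be evaluation at $\omega$ if $\tau=\tau_\pi$, and zero otherwise. This is a $0/1$ solution of weight $O(T^{4\gamma})$, which is at most $m^\delta$.

Now take a no-instance, and assume that the conclusions of both lemmas hold. Suppose that some solution has weight at most $T$. Let $X_\pi:=\{\tau:\ell_{\pi,\tau}(1)\ne0\}$. We find a path from the root to a leaf along which $|X_\pi|\ge K(\pi)^{1/2}$. This inequality holds at the root. Suppose that it holds at an inner vertex $\pi$. For each $\tau\in X_\pi$, Lemma~\ref{lem:spread} gives a set $V$ on which $\ell_{\pi,\tau}$ has support of size at least $K_V$. Since $\sum_VK_V^{-\gamma}\le1$, some $V$ serves at least $K_V^{-\gamma}|X_\pi|$ values of $\tau$. For this $V$, the set
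\[
S:=\{(\tau,\sigma):\tau\in[M],\ \ell_{\pi,\tau}(\chi_{V,\sigma})\ne0\}
\]
satisfies $K_V^{1-\gamma}|X_\pi|\le|S|\le T$. Some $h_i$ isolates at least half of the elements of $S$. By \eqref{eq:flow}, their images are distinct elements of $X_{\pi(V,i)}$. Thus
\[
|X_{\pi(V,i)}|\ge\tfrac12K_V^{1-\gamma}|X_\pi|\ge K_V^{1/2}|X_\pi| ,
\]
and the path continues. At a leaf we get $|X_\pi|>T$, which contradicts the bound on the weight. So every solution has weight greater than $T\ge m^{1-\delta}$. \qed

\subsection{Proof of Lemma~\ref{lem:spread}}\label{apx:spread}

We first force large rank, and then turn large rank into large support. The next two lemmas are proved in Appendices~\ref{apx:rank} and~\ref{apx:tree}.

\begin{lemma}\label{lem:rank}
In polynomial time one can construct a system $\cS_0$ on a set $\cU_0$ of at most $n^6$ Boolean variables with the following properties. For a yes-instance, $\cS_0$ is solvable. For a no-instance, every proper pseudo-solution $\ell$ of level $8$ has $\rk_4(\ell,\cU_0)>n$.
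\end{lemma}

\begin{lemma}\label{lem:tree}
Fix integers $r,c\ge1$, and let $K$ be a fixed power of $n$. There is a constant $\rho\ge2r$ with the following property. A system on a set $\cU$ of at most $n^c$ variables can be extended, in randomized polynomial time and without affecting solvability, to a system with at most $n^{3c}$ variables. With probability $1-o(1)$, every pseudo-solution $\ell$ of level $\rho$ of the extended system has
\begin{enumerate}
\item[(i)] a nonempty set $I$ of at most $2r$ variables with $|\supp_\ell(I)|\ge K$, or
\item[(ii)] a variable $v$ with $|\supp_\ell(\{v\})|\ge n^{-1/2}\rk_r(\ell,\cU)$.
\end{enumerate}
\end{lemma}

The point of Lemma~\ref{lem:tree} is that the exponent $3c$ depends neither on $r$ nor on $K$. Solvability is preserved in every step below, so we consider a no-instance.

Apply Lemma~\ref{lem:tree} to $\cS_0$ with $r=4$, $c=6$ and $K=n$. We obtain a system $\cS_1$ on a set $\cU_1$ of at most $n^{18}$ variables, and a constant $\rho_1$. Every proper pseudo-solution of $\cS_1$ of level $\rho_1$ has support of size at least $\sqrt n$ on some set of at most $8$ variables.

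Let $t$ be an odd constant with $\gamma(t-1)/2\ge55$, and let $\ell$ be a proper pseudo-solution of $\cS_1$ of level $\rho_1+16t$. Choose such a set for $\ell$, condition on each assignment in its support, and repeat in each branch, to depth $t$. The leaves give at least $n^{t/2}$ indicators $\chi\in\cF_{8t}(\cU_1)$. They satisfy $\ell(\chi^2)=\ell(\chi)\ne0$, and the product of two different ones is zero. Hence $\rk_{8t}(\ell,\cU_1)\ge n^{t/2}$.

Apply Lemma~\ref{lem:tree} to $\cS_1$ with $r=8t$, $c=18$ and $K=n^{\lceil(864t+1)/\gamma\rceil}$. The result is $\cS$, which has at most $n^{54}$ variables. Let $\rho$ be the larger of the level given by that lemma and $\rho_1+16t$. List in $\cV$ every singleton with $K_V=n^{(t-1)/2}$, and also every nonempty set of at most $16t$ variables with $K_V=K$. By (i) and (ii), every proper pseudo-solution of level $\rho$ reaches one of these thresholds. Finally,
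\[
\sum_{V\in\cV}K_V^{-\gamma}\le n^{54}n^{-55}+n^{864t}n^{-864t-1}\le1 ,
\]
which completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:rank}}\label{apx:rank}

The idea of encoding a witness by the powers of its interpolating polynomial, and of decoding through a linear recurrence over a function field, comes from \cite{OAI}; see also \cite{HS}. Ranks of moment matrices are used for hardness of approximation in \cite{GRT}. We work in characteristic zero and decode by differentiation.

\paragraph{The system}
For $w\in\{0,1\}^n$, let $Q_w(X)$ be the polynomial of degree less than $n$ with $Q_w(i)=w_i$ for $i\in[n]$. By Lagrange's formula, for $j\le3n$ each coefficient of $(n!)^jQ_w^j$ is an integer with $O(n^2\log n)$ bits. The variables of $\cS_0$ are $w_1,\dots,w_n$ and Boolean variables for the digits of these $O(n^3)$ integers, in two's complement notation. There are $O(n^5\log n)$ variables, which is at most $n^6$.

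Let $\Phi_j(X)$ be the polynomial represented by the digits for $Q_w^j$, and put $\Phi_0:=1$. The coefficients of $\Phi_j$ lie in $\cF_1$. A prime denotes $d/dX$. The constraints are
\begin{align}
\textstyle\sum_ia_iw_i&=a_0,\label{c:sum}\\
\Phi_j(i)&=w_i &&(i\in[n],\ j\in[3n]),\label{c:val}\\
\Phi_i\Phi_j&=\Phi_{i+j} &&(i+j\le3n),\label{c:mult}\\
\Phi_j'&=j\,\Phi_{j-1}\Phi_1' &&(j\in[3n]),\label{c:der}
\end{align}
where the last two are read coefficient by coefficient. They have degree at most $2$. If $w$ solves the instance, then $\Phi_j=Q_w^j$ satisfies them.

\paragraph{A polynomial relation}
Let $\ell$ be a proper pseudo-solution of level $8$ with $\rk_4(\ell,\cU_0)\le n$. We show that the instance has a solution. Let $\FF$ be an algebraic closure of $\CC(X)$. The derivative extends to $\FF$, and its constants are $\CC$. Extend $\ell$ linearly over $\FF$. For $f=\sum_jf_jY^j\in\FF[Y]$ of degree at most $3n$, put $\sub f:=\sum_jf_j\Phi_j$.

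The rank bound, applied to $\Phi_0,\dots,\Phi_n$, gives a nonzero $G\in\FF[Y]$ of degree at most $n$ with $\ell(\sub G\,g)=0$ for all $g\in\FF\otimes\cF_4$. Since $\ell(1)\ne0$, $G$ is not constant. By \eqref{c:mult},
\begin{equation}\label{eq:ideal}
\ell(\sub f\,g)=0\qquad\text{whenever }G\mid f,\quad\deg f\le3n,\quad g\in\FF\otimes\cF_3 .
\end{equation}

For each root $\alpha$ of $G$, the Chinese remainder theorem gives a polynomial $E_\alpha$ of degree less than $2\deg G$ that is $1$ modulo the full power of $Y-\alpha$ in $G^2$, and $0$ modulo the complementary factor. These polynomials sum to $1$. So we can fix $\alpha$ such that $E:=E_\alpha$ has $\ell(\sub E)\ne0$. Put $\lambda(g):=\ell(\sub E\,g)$, so that $\lambda(1)\ne0$.

\paragraph{The functional $\lambda$ does not depend on $X$}
Let $\partial$ be either of the derivations $\partial_X,\partial_Y$ of $\FF[Y]$. Since $G^2$ divides $E^2-E$, the polynomial $G$ divides $(2E-1)\,\partial E$. Also $(2E-1)^2\equiv1\pmod G$. Hence $G$ divides $\partial E$. For $g\in\cF_2$, equations \eqref{c:der} and \eqref{eq:ideal} now give
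\[
\lambda(g)'=\ell\big(\sub{(\partial_XE)}\,g\big)+\ell\big(\sub{(\partial_YE)}\,\Phi_1'g\big)=0 .
\]
Thus $\lambda(g)\in\CC$ for all $g\in\cF_2$. In particular, $\lambda(\Phi_jg)\in\CC[X]$ for $g\in\cF_1$. By \eqref{c:val}, for $j\ge1$ the value of this polynomial at $X=i$ is $\lambda(w_ig)$.

\paragraph{Decoding}
The polynomial $(Y-\alpha)^nE$ is divisible by $G$ and has degree less than $3n$. By \eqref{c:mult} and \eqref{eq:ideal},
\begin{equation}\label{eq:integral}
\sum_{j=0}^n\binom nj(-\alpha)^{n-j}\lambda(\Phi_jg)=0\qquad(g\in\cF_1).
\end{equation}
For $g=1$, the coefficient of $\alpha^n$ is the nonzero constant $\pm\lambda(1)$. So $\alpha$ is integral over $\CC[X]$. Fix $i\in[n]$. By the lying-over theorem, evaluation at $X=i$ extends to a homomorphism $\CC[X][\alpha]\to\CC$. Let $\zeta$ be the image of $\alpha$. Then \eqref{eq:integral} becomes
\[
(-\zeta)^n\lambda\big((1-w_i)g\big)+(1-\zeta)^n\lambda(w_ig)=0 .
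\]
Taking $g=w_i$ and $g=1-w_i$ gives $(1-\zeta)^n\lambda(w_i)=0$ and $\zeta^n\lambda(1-w_i)=0$. Therefore $\lambda(w_i)/\lambda(1)\in\{0,1\}$ for every $i$. By \eqref{c:sum}, these numbers solve the Subset Sum instance. \qed

\subsection{Proof of Lemma~\ref{lem:tree}}\label{apx:tree}

We merge the variables in rounds until one remains, and show that each round can keep half of the rank.

\paragraph{The extension}
Put $a:=\max(2^{4c},32r)$, $D:=16r(a+1)\le a^2$, $\eta:=1/(4r)$ and $T:=n^{2rc}K$. Let $M$ be the maximum of $T^2$ and the sizes of the domains. Regard every domain as a subset of $\Omega:=[M]^a$. Since $(M/T)^{\eta D/2}\ge M^{a+1}$, Lemma~\ref{lem:hash} provides maps $h_1,\dots,h_D:\Omega\to[M]$. We assume that its conclusion holds.

Let $j_0:=\lceil\log_an^c\rceil$. We define a set of variables $\cU_\pi$ for every sequence $\pi$ over $[D]$ of length at most $j_0$, starting from $\cU_\emptyset:=\cU$. Split $\cU_\pi$ into $\lceil|\cU_\pi|/a\rceil$ groups of at most $a$ variables. For $i\in[D]$, the set $\cU_{\pi i}$ has one new variable with domain $\Omega$ for each group. Its intended value is the tuple of the $h_i(v)$ for $v$ in the group, padded with ones. As a constraint of degree $a+1$, we add the indicator that the new variable differs from its intended value. This does not affect solvability.

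A sequence $\pi$ of length $j$ has $|\cU_\pi|\le a^{j_0-j}$. So the number of variables is at most
\[
\sum_{j\le j_0}D^ja^{j_0-j}\le2a^{2j_0}\le2a^2n^{2c}\le n^{3c}.
\]

Let $\ell$ be a pseudo-solution of level $\rho:=(2r+1)(a+1)$ for which (i) fails. We claim that for every $\pi$ of length less than $j_0$ there is $i\in[D]$ with
\begin{equation}\label{eq:half}
\rk_r(\ell,\cU_{\pi i})\ge\tfrac12\rk_r(\ell,\cU_\pi).
\end{equation}
This implies (ii). Indeed, after $j_0$ rounds we reach a single variable $v$. For it the form is diagonal in the basis of indicators, and its rank is $|\supp_\ell(\{v\})|$. The total loss is $2^{j_0}\le2n^{1/4}\le n^{1/2}$.

\paragraph{Ordering the values}
For $v\in\cU_\pi$, let $Z_v$ be the set of values $\sigma$ such that $\ell(\chi_{\{v\},\sigma}\,g)\ne0$ for some $g\in\cF_{2r-1}(\cU_\pi)$. Each such value occurs in an element of $\supp_\ell(I)$ for some $I\subseteq\cU_\pi$ with $v\in I$ and $|I|\le2r$. Since (i) fails, $|Z_v|\le n^{2rc}K=T$.

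By Lemma~\ref{lem:hash}, a nonempty $Z_v$ has an element that is isolated by all but at most $\eta D$ of the maps. Declare it the smallest element, remove it, and repeat. In the resulting order, each $\sigma\in Z_v$ is the largest element of $Z_v$ in its fiber under $h_i$, for all but at most $\eta D$ indices $i$.

\paragraph{Proof of \eqref{eq:half}}
Let $\mathcal W$ be the quotient of $\cF_r(\cU_\pi)$ by the radical of the form, so that $\dim\mathcal W=\rk_r(\ell,\cU_\pi)$. An indicator $\chi_{I,\sigma}$ with $|I|\le r$ is zero in $\mathcal W$ if $\sigma_v\notin Z_v$ for some $v\in I$. So $\mathcal W$ is spanned by the $\chi_{I,\sigma}$ with $1\le|I|\le r$ and $\sigma\in\prod_{v\in I}Z_v$. Order these first by $I$, arbitrarily, and then lexicographically by $\sigma$. Those that are not in the span of their predecessors form a basis of $\mathcal W$.

Call a basis element $\chi_{I,\sigma}$ \emph{good for $i$} if, for every $v\in I$, the value $\sigma_v$ is the largest element of $Z_v$ in its fiber under $h_i$. Each basis element is good for at least $(1-r\eta)D=3D/4$ indices. So we can fix $i$ for which at least three quarters of the basis is good. For a good $\chi_{I,\sigma}$, let $\psi_{I,\sigma}$ be the indicator of the event that $h_i(v)=h_i(\sigma_v)$ for all $v\in I$. In $\mathcal W$ it equals $\chi_{I,\sigma}$ plus a sum of predecessors. These functions are therefore linearly independent, and they span a subspace of codimension at most $\frac14\dim\mathcal W$. The form is nondegenerate on $\mathcal W$, so its restriction to this subspace has rank at least $\frac12\dim\mathcal W$.

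Each such $\psi$ arises from a function $\tilde\psi$ of at most $r$ variables of $\cU_{\pi i}$ by substituting their intended values. In a product $\tilde\psi_1\tilde\psi_2$, make these substitutions one at a time. Each changes the function by a constraint of degree $a+1$ times a function of at most $2r(a+1)$ variables. Hence $\ell(\tilde\psi_1\tilde\psi_2)=\ell(\psi_1\psi_2)$, and \eqref{eq:half} follows. \qed

\end{appendices}

\begin{thebibliography}{99}
\bibitem{Ale} M. Alekhnovich, More on average case vs approximation complexity, FOCS 2003.
\bibitem{APS} J. Alman, S. Patel, R. A. Servedio, Learning functions of halfspaces, arXiv:2603.08700.
\bibitem{ABX} B. Applebaum, B. Barak, D. Xiao, On basing lower-bounds for learning on worst-case assumptions, FOCS 2008.
\bibitem{ABSS} S. Arora, L. Babai, J. Stern, Z. Sweedyk, The hardness of approximate optima in lattices, codes, and systems of linear equations, J. Comput. Syst. Sci. 54 (1997).
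\bibitem{BHJMW} D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow, S. Weber, Training fully connected neural networks is $\exists\R$-complete, NeurIPS 2023.
\bibitem{BR} A. Blum, R. L. Rivest, Training a 3-node neural network is NP-complete, Neural Networks 5 (1992).
\bibitem{BDL} D. Boob, S. S. Dey, G. Lan, Complexity of training ReLU neural network, Discrete Optimization 44 (2022); arXiv:1809.10787.
\bibitem{DV} A. Daniely, G. Vardi, From local pseudorandom generators to hardness of learning, COLT 2021.
\bibitem{DKRS} I. Dinur, G. Kindler, R. Raz, S. Safra, Approximating CVP to within almost-polynomial factors is NP-hard, Combinatorica 23 (2003).
\bibitem{FH} V. Froese, C. Hertrich, Training neural networks is NP-hard in fixed dimension, NeurIPS 2023.
\bibitem{GKMR} S. Goel, A. Klivans, P. Manurangsi, D. Reichman, Tight hardness results for training depth-2 ReLU networks, ITCS 2021.
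\bibitem{GJ} P. W. Goldberg, M. R. Jerrum, Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers, Machine Learning 18 (1995).
\bibitem{GRT} V. Guruswami, X. Ren, S. Tang, Strong inapproximability for a promise rank problem, arXiv:2605.11545.
\bibitem{HS} I. M. Hair, A. Sahai, Polynomial-factor deterministic NP-hardness for SVP in every $\ell_p$ norm with $p>2$, arXiv:2608.14529.
\bibitem{KS} S. Khot, R. Saket, On the hardness of learning intersections of two halfspaces, J. Comput. Syst. Sci. 77 (2011).
\bibitem{KPW} J. Koml\'os, J. Pach, G. Woeginger, Almost tight bounds for $\eps$-nets, Discrete Comput. Geom. 7 (1992).
\bibitem{Meg} N. Megiddo, On the complexity of polyhedral separability, Discrete Comput. Geom. 3 (1988).
\bibitem{Myr} D. Myrisiotis, The complexity of exactly training constant-size ReLU networks, arXiv:2612.42320.
\bibitem{OAI} OpenAI, Ten advances in mathematics and theoretical computer science, 2026, chapter on the closest vector problem.
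\bibitem{SA} H. D. Sherali, W. P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM J. Discrete Math. 3 (1990).
\bibitem{SS} M. Sipser, D. A. Spielman, Expander codes, IEEE Trans. Inf. Theory 42 (1996).
\bibitem{Song} Z. Song, Hardness of Euclidean closest vector within $n^{1/2-\epsilon}$ and binary nearest codeword within $n^{1-\epsilon}$, preprint, 2026; see also S. Gao, arXiv:2610.39211.
\bibitem{Tie} S. Tiegel, Improved hardness results for learning intersections of halfspaces, COLT 2024.
\bibitem{War} H. E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. 133 (1968).
\bibitem{YSJ} C. Yun, S. Sra, A. Jadbabaie, Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity, NeurIPS 2019.
\end{thebibliography}

\end{document}
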